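\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\mathbf s}
\newcommand{\bmi}{\mathbf m}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\\}

\title{Computational Resolution Limits in Multi-dimensions\\ under Higher-Order Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number and the locations of $n$ point sources in $\R^k$ can be recovered from noisy Fourier data with cut-off frequency $\Omega$ if the sources are sufficiently separated. Liu and Zhang showed that the required signal-to-noise ratio (SNR) grows like the super-resolution factor to the power $2n-2$ and $2n-1$ respectively. These are the one-dimensional exponents, and collinear sources attain them. We determine how they improve away from the collinear case.

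Let $d_s$ be the least distance from a source to the affine hull of $s$ other sources, so that $d_1$ is the usual separation. We prove that no measure with fewer than $n$ supports fits the data if $1/\mathrm{SNR}\le\prod_i(c_k\min\{1,\Omega d_{s_i}\})$ for some decomposition $2n-2=\sum_i s_i$, where $c_k$ depends only on $k$. For all small $d_1\ge d_2\ge\cdots$, this threshold is optimal in the worst case, up to a factor depending on $n$ and $k$. In particular, the exponent $2n-2$ becomes exactly $\lceil(2n-2)/s\rceil$ when separation is measured by $d_s$. For support recovery the exponent becomes $\lceil(2n-1)/s\rceil$, where for $s\ge3$ we assume that the diameter of the cluster is comparable to $d_1$. We also treat sources that crowd near lines or planes. Finally, for an arbitrary configuration under a separation condition of the original order, we show that each recovered location lies near a fixed curve, and that the error across this curve has the optimal exponent $n-1$ instead of $2n-2$.
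\end{abstract}

\section{Introduction}

An imaging system that transmits only the frequencies up to $\Omega$ blurs all details finer than about $\pi/\Omega$. The classical criteria of Abbe and Rayleigh express this fact without reference to noise. When the data are processed numerically, however, it is the noise that prevents us from separating finitely many point sources, and a resolution limit has to be stated in terms of the signal-to-noise ratio. On the line such a theory was started by Donoho \cite{Do}, and the sharp orders were found in \cite{DN,BGY,LZ1}.

Liu and Zhang \cite{LZ} extended the theory to $\R^k$. Consider $n$ sources with amplitudes at least $m_{\min}$, observed at noise level $\sigma$. They proved that the source number is determined, and that the supports are stably recovered, when the minimum separation exceeds
\begin{equation}\label{eq:old}
\frac{C}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-2}}
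\qquad\text{and}\qquad
\frac{C'}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{\frac1{2n-1}}
\end{equation}
respectively. For $k\ge2$ their constants grow like a power of $n$, and they conjectured that this growth is unnecessary. Liu and Ammari \cite{LA1} reduced it to linear growth in the plane. Huang, Li and Liu \cite{HLL} obtained $C=4\sqrt2\,n\pi(3/\sqrt5)^k$ in every dimension, for a cube of frequencies and $\ell^1$ separation. For two sources the limit for number detection is known exactly \cite{LA2}. All these estimates keep the exponents of \eqref{eq:old}. This is unavoidable as long as only the minimum separation is known, because the sources may lie on a line.

It is also known that the geometry of a cluster matters. Poon and Peyr\'e \cite{PP} studied its effect on convex recovery, and its effect on the singular values of multivariate Vandermonde matrices is analysed in \cite{KN,Li,DB}. The work closest to ours is that of W.~Li \cite{Li}. By covering the nodes with hyperplanes, he bounded the smallest singular value with exponent $\lceil(n-1)/k\rceil$ for dilations of a generic set. Through the usual Hankel matrix argument, such a bound leads to the exponent $2\lceil(n-1)/k\rceil$ for number detection. This is not always optimal: it equals $4$ for four sources in the plane, where the correct value is $3$. It also leaves open the transition between collinear clusters and clusters in general position.

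In this paper we describe a cluster by its separations $d_1\ge d_2\ge\cdots$ of all orders, and we determine the critical noise level as a function of this whole sequence, up to factors depending on $n$ and $k$. For number detection this is Theorem~\ref{thm:num}. For support recovery it is Theorem~\ref{thm:supp}, which is sharp in the plane, and in higher dimensions for clusters whose diameter is comparable to $d_1$. Both theorems apply to every configuration, and their constant $c_k$ does not depend on $n$. Theorem~\ref{thm:curve} halves the exponent in the location error of \cite{LZ} in all directions but one, with no assumption on the geometry. Theorem~\ref{thm:crowd} allows prescribed numbers of sources near lines and planes, with an exponent that is optimal up to rounding. Optimality always refers to the worst configuration with the given parameters. A particular configuration can be much easier.

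The proofs combine several known ideas. Interpolation by products of affine factors is used as in \cite{KN,Li}. Gassiat and Naulet \cite{GN}, working on Gaussian mixtures, avoided a factorial loss in this construction by alternating between affine factors and polynomials that annihilate a whole cluster. Our Lemma~\ref{lem:lagrange} follows that pattern, and when only $d_1$ is involved it is close to their Theorem~2. To reach higher orders we use central projections. To obtain the exact exponent we replace the Hankel matrix by a band-limited version of the Koszul flattenings of Landsberg, Oeding and Ottaviani \cite{LO,OO}. The number $\lceil(2n-1)/k\rceil$ is also the degree at which Kruskal's uniqueness condition \cite{Kr,SB} applies to the exact moments of $n$ points in general position. We claim no novelty for such noiseless statements. What is needed here are estimates that are uniform in the shape of the cluster, in the amplitudes, and in the competing measure, whose supports may collide or be far away.

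\subsection{Organization of the paper}
Section~\ref{sec:main} states the results and the matching examples. Section~\ref{sec:proofs} proves them. The interpolation lemmas on which the proofs rest are collected in Section~\ref{sec:app}.

\section{Main results on computational resolution limits}\label{sec:main}

Let $n\ge2$, and let $\mu=\sum_{j=1}^n a_j\delta_{y_j}$ have distinct supports $y_j\in\R^k$, called the sources, and nonzero amplitudes $a_j\in\mathbb C$. We write $|\cdot|$ for the Euclidean norm and put
\[
m_{\min}=\min_j|a_j|,\qquad d_{\min}=\min_{i\ne j}|y_i-y_j|,\qquad d_{\max}=\max_{i,j}|y_i-y_j|.
\]
The measurement is
\[
\mathbf Y(\omega)=\mathcal F\mu(\omega)+\mathbf W(\omega)=\sum_{j=1}^na_je^{iy_j\cdot\omega}+\mathbf W(\omega),
\qquad |\mathbf W(\omega)|<\sigma,\qquad |\omega|\le\Omega .
\]
This is the model of \cite{LZ}, except that we do not confine any supports to a ball.

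\begin{defi}
A finitely supported measure $\hat\mu=\sum_l\hat a_l\delta_{\hat y_l}$ is $\sigma$-admissible if $|\mathcal F\hat\mu(\omega)-\mathbf Y(\omega)|<\sigma$ for $|\omega|\le\Omega$.
\end{defi}

\begin{defi}
Let $\kappa=\min\{k,n-1\}$. For $1\le s\le\kappa$, the separation of order $s$ is the least distance $d_s$ from a source to the affine hull of $s$ other sources. We put $w_s=\min\{1,\Omega d_s\}$ and $w_0=1$.
\end{defi}

Thus $d_{\min}=d_1\ge d_2\ge\dots\ge d_\kappa\ge0$, and $d_2$ is the smallest height of a triangle formed by three sources. We write $\bs\vdash N$ if $\bs=(s_1,\dots,s_T)$ is a list of integers $1\le s_i\le\kappa$ with sum $N$. For such a list let
\begin{equation}\label{eq:Phi}
\Phi(\bs)=\prod_{i=1}^T(c_kw_{s_i}).
\end{equation}
Here $c_k\in(0,1]$ is a constant depending only on $k$, which is fixed in Section~\ref{sec:proofs}. All geometric conditions below concern $\mu$ alone.

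\subsection{Computational resolution limit for number detection}

\begin{thm}\label{thm:num}
If $\sigma/m_{\min}\le\Phi(\bs)$ for some $\bs\vdash2n-2$, then every $\sigma$-admissible measure has at least $n$ supports.
\end{thm}

\begin{remark}
The list $\bs=(1,\dots,1)$ gives the first condition in \eqref{eq:old} with $C=1/c_k$, provided that $\sigma/m_{\min}\le c_k^{2n-2}$. In this range the constant is independent of $n$, as conjectured in \cite{LZ}. The gain in the exponent comes from the other lists.
\end{remark}

The next result shows that the best list gives the right threshold, whatever the relative sizes of the separations.

\begin{prop}\label{prop:num}
There is a constant $C=C(n,k)$ with the following property. Let $1/C\ge\delta_1\ge\dots\ge\delta_\kappa\ge0$ and $\delta_1>0$. Then there are a measure $\mu$ with $n$ supports and minimum amplitude $m_{\min}$, and a measure $\hat\mu$ with $n-1$ supports, both supported in $\{|x|\le1/\Omega\}$, such that $\delta_s\le\Omega d_s\le C\delta_s$ for $1\le s\le\kappa$ and
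\begin{equation}\label{eq:lower}
\sup_{|\omega|\le\Omega}|\mathcal F\mu(\omega)-\mathcal F\hat\mu(\omega)|\le C\,m_{\min}\max_{\bs\vdash N}\prod_i\delta_{s_i},
\end{equation}
where $N=2n-2$.
\end{prop}

If $\sigma$ exceeds the right-hand side of \eqref{eq:lower}, then $\hat\mu$ is $\sigma$-admissible for $\mathbf W=0$. For example, for $n\ge3$ closely spaced sources in the plane, the critical value of $\sigma/m_{\min}$ is
\[
(\Omega d_1)^{2n-2}+(\Omega d_2)^{n-1}
\]
up to factors depending on $n$. The one-dimensional law therefore governs the worst case precisely as long as $d_2\lesssim\Omega d_1^2$.

\begin{defi}
The computational resolution limit of order $s$ for number detection, $\mathcal D^{(s)}_{k,num}$, is the infimum of the numbers $\mathcal D$ with the following property: if $\mu$ has $n$ supports, minimum amplitude $m_{\min}$ and $d_s\ge\mathcal D$, then no measurement of $\mu$ has a $\sigma$-admissible measure with fewer than $n$ supports.
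\end{defi}

The case $s=1$ corresponds to the limit of \cite{LZ}. Apply Theorem~\ref{thm:num} with $\lceil(2n-2)/s\rceil$ parts of size at most $s$. Apply Proposition~\ref{prop:num} with $\delta_1=\dots=\delta_s$ and the other $\delta_i$ equal to zero. When $\sigma/m_{\min}$ is below a constant depending on $n$ and $k$, we obtain
\[
\frac{c(n,k)}{\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{1/\lceil(2n-2)/s\rceil}
\le\mathcal D^{(s)}_{k,num}\le
\frac{1}{c_k\Omega}\Big(\frac{\sigma}{m_{\min}}\Big)^{1/\lceil(2n-2)/s\rceil}.
\]
Put $SNR=m_{\min}/\sigma$, and define the super-resolution factor of order $s$ by $SRF_s=\pi/(\Omega d_s)$. In the plane of $\log SRF_s$ and $\log SNR$, the transition from possible failure to guaranteed success then takes place between two lines of slope $\lceil(2n-2)/s\rceil$.

\subsection{Computational resolution limit for stable support recovery}

We call support recovery stable if the supports of every $\sigma$-admissible measure with $n$ supports can be ordered so that $|\hat y_j-y_j|<d_{\min}/2$ for all $j$.

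\begin{thm}\label{thm:supp}
Let $\hat\mu$ be a $\sigma$-admissible measure with $n$ supports.
\begin{enumerate}
\item[(i)] If $\bs\vdash2n-2$ and $\sigma/m_{\min}<\frac12w_1\Phi(\bs)$, then after reordering
\[
|\hat y_j-y_j|\le\frac{1}{\Omega\,\Phi(\bs)}\,\frac{\sigma}{m_{\min}}<\frac{d_{\min}}2,\qquad1\le j\le n.
\]
\item[(ii)] If $\bs\vdash2n-1$ and $\sigma/m_{\min}<\frac{d_{\min}}{2d_{\max}}\Phi(\bs)$, then after reordering
\[
|\hat y_j-y_j|\le\frac{d_{\max}}{\Phi(\bs)}\,\frac{\sigma}{m_{\min}}<\frac{d_{\min}}2,\qquad1\le j\le n.
\]
\end{enumerate}
\end{thm}

For $\bs=(1,\dots,1)$ and $\Omega d_{\min}\le1$, part (i) gives the second condition in \eqref{eq:old}, together with the error of order $\Omega^{-1}SRF_1^{2n-2}\sigma/m_{\min}$ found in \cite{LZ}.

\begin{prop}\label{prop:supp}
Proposition~\ref{prop:num} also holds with $N=2n-1$ and a measure $\hat\mu$ with $n$ supports. Moreover, $d_{\max}\le(n-1)^kd_{\min}$, and every support of $\hat\mu$ is at distance at least $d_{\min}$ from every source.
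\end{prop}

In the plane every list $\bs\vdash2n-1$ contains a part equal to $1$. Hence the threshold in part (i) is optimal there, up to a factor depending on $n$. In any dimension, the threshold in part (ii) is optimal up to constants among clusters with $d_{\max}\le Ld_{\min}$, for fixed $L\ge(n-1)^k$. For these clusters the phase transition in terms of $SRF_s$ has slope $\lceil(2n-1)/s\rceil$. By part (i), the restriction on $d_{\max}$ can be dropped from the last statement when $s$ divides $2n-2$, and in particular for $s\le2$.

For collinear sources these results give no gain in the exponent. The next theorem shows that, even then, the large error occurs in only one direction at each source.

\begin{thm}\label{thm:curve}
Let $k\ge2$. There is a constant $C=C(n,k)$ with the following property. Through each source $y_j$ there passes a curve $\Gamma_j$, which depends only on $\Omega$ and $y_1,\dots,y_n$, and which in suitable orthonormal coordinates is the graph of a $1$-Lipschitz map on an interval. If $\sigma/m_{\min}\le w_1^{2n-1}/C$, then the supports of every $\sigma$-admissible measure with $n$ supports can be ordered so that
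\[
|\hat y_j-y_j|<\frac{d_{\min}}2,\qquad
\operatorname{dist}(\hat y_j,\Gamma_j)\le\frac{C}{\Omega\,w_1^{\,n-1}}\,\frac{\sigma}{m_{\min}},\qquad 1\le j\le n.
\]
\end{thm}

The exponent $n-1$ cannot be lowered, because the admissible positions of a source can fill a whole ball of this size.

\begin{prop}\label{prop:curve}
Let $\mu=m_{\min}\sum_{j=0}^{n-1}\delta_{jde_1}$, where $\Omega d\le1$, and let $\mathbf W=0$ and $\sigma/m_{\min}\le(\Omega d)^{2n-2}$. If $v\in\R^k$ satisfies $\Omega|v|\le2^{-n-1}(\Omega d)^{1-n}\sigma/m_{\min}$, then moving each support $jde_1$ by $(-1)^j\binom{n-1}{j}v$ produces a $\sigma$-admissible measure.
\end{prop}

\subsection{Sources that crowd near lines and planes}

A single collinear triple makes $d_2$ vanish. The following condition tolerates such coincidences.

\begin{defi}
Let $1=b_0\le b_1\le\dots\le b_k=n$ be integers and let $h>0$. We say that $\mu$ has profile $(b,h)$ if, for $0\le s<k$, at most $b_s+s$ sources lie at distance less than $h$ from any one affine subspace of dimension $s$. We put
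\[
\tau=\sum_{s=1}^k\Big\lceil\frac{b_s-b_{s-1}}{s}\Big\rceil,\qquad
\tau_0=\sum_{s=1}^k\frac{b_s-b_{s-1}}{s}.
\]
\end{defi}

\begin{thm}\label{thm:crowd}
If $\mu$ has profile $(b,h)$, then Theorem~\ref{thm:num} and Theorem~\ref{thm:supp}(i) hold with $\Phi(\bs)$ replaced by $(c_k\min\{1,\Omega h/\tau\})^{2\tau}$.
\end{thm}

\begin{prop}\label{prop:crowd}
There is a constant $C=C(n,k)$ with the following property. For every $b$ and every $0<\Omega h\le1/C$, there are a measure $\mu$ with profile $(b,h)$ and all amplitudes equal to $m_{\min}$, and a measure $\hat\mu$ with $n-1$ supports, such that
\[
\sup_{|\omega|\le\Omega}|\mathcal F\mu(\omega)-\mathcal F\hat\mu(\omega)|\le C\,m_{\min}(\Omega h)^{2\tau_0}.
\]
\end{prop}

The exponent $2\tau$ for number detection is thus optimal whenever $s$ divides $b_s-b_{s-1}$ for all $s$. In general it exceeds the optimal exponent by less than $2k$. As an example, take separated sources in the plane with at most $p$ of them near any line, where $2\le p<n$ and $n-p$ is odd. The optimal exponent is then $n+p-3$.

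\section{Proof of main results}\label{sec:proofs}

By scaling we assume $\Omega=m_{\min}=1$. Unless stated otherwise, $C$ denotes constants depending only on $k$. The norm of a matrix is its largest absolute row sum.

We say that $f$ has \emph{band} $b$ if $f(x)=\int e^{i\omega\cdot x}\,d\lambda(\omega)$ for a complex measure $\lambda$ supported in $\{|\omega|\le b\}$. We let $\|f\|$ be the total variation of $\lambda$. Translation preserves band and norm. Under multiplication, bands add and the norm is submultiplicative. Writing $\mu(f)=\int f\,d\mu$, we have for every $\sigma$-admissible $\hat\mu$
\begin{equation}\label{eq:test}
|\hat\mu(f)-\mu(f)|\le2\sigma\|f\|\qquad\text{if $f$ has band $1$.}
\end{equation}

For a polynomial $p=\sum_{\bmi}p_{\bmi}x^{\bmi}$ and an integer $T\ge1$, let $|p|_T=\sum_{\bmi}|p_{\bmi}|T^{|\bmi|}$, where $|\bmi|$ is the total degree. This norm is submultiplicative. Put
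\[
\rho_T(x)=\prod_{l=1}^k\frac{\sin\eta x_l}{\eta x_l},\qquad\eta=\frac1{4\sqrt k\,T}.
\]
The functions $\rho_T$ and $x_l\rho_T$ have band $1/(4T)$, and their norms are $1$ and $1/\eta$. Consequently,
\begin{equation}\label{eq:poly}
\deg p\le T\quad\Longrightarrow\quad p\,\rho_T^T\text{ has band }\tfrac14\ \text{ and }\ \|p\,\rho_T^T\|\le(4\sqrt k)^T|p|_T .
\end{equation}
The function $p\rho_T^T$ equals $p(0)$ at the origin and vanishes wherever $p$ does.

We call $W$ an \emph{interpolation bound of order $r$} if the following holds. For every source $y_j$ and every set $I$ of $r$ other sources, there is a function of band $1/4$ and norm at most $W$ that equals $1$ at $y_j$ and vanishes at all sources outside $I\cup\{y_j\}$. In Lemmas~\ref{lem:count} and~\ref{lem:locate} we assume that $0\le s\le\kappa$, that $w_s>0$, and that $W,W'$ are interpolation bounds of orders $r,r'\ge0$. We put
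\[
K=WW'/w_s,
\]
and we identify the exterior power $\Lambda^s\mathbb C^s$ with $\mathbb C$.

\subsection{Proofs of results for number detection}

\begin{lem}\label{lem:count}
There is a constant $C$ such that, if $r+r'=s$ and $CnK\sigma\le1$, then every $\sigma$-admissible measure has at least $n$ supports.
\end{lem}

\begin{proof}
Let $\alpha,\beta$ run through the standard basis of $\Lambda^r\R^s$, which has $\varrho=\binom sr$ elements. Let $\beta^*\in\Lambda^{r'}\R^s$ be the dual basis, so that $\alpha\wedge\beta^*=\delta_{\alpha\beta}$. Take the maps $F_{i\alpha}$ and $G_{j\beta^*}$ of Lemma~\ref{lem:forms}. For $\chi(x)=e^{i\xi\cdot x}$ with $|\xi|\le1/4$, consider the square matrix of size $n\varrho$
\[
M_\chi=\big(\hat\mu(\chi\,F_{i\alpha}\wedge G_{j\beta^*})\big)_{(i,\alpha),(j,\beta)}.
\]
Let $D_a$ and $D_\chi$ be diagonal, with entries $a_j$ and $\chi(y_j)$, each repeated $\varrho$ times. With $\mu$ in place of $\hat\mu$, the matrix would be $D_\chi D_a$. Hence \eqref{eq:test} and Lemma~\ref{lem:forms} give
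\begin{equation}\label{eq:M}
M_\chi=D_\chi D_a+E_\chi,\qquad\|E_\chi\|\le\epsilon:=CnK\sigma .
\end{equation}
Since $|a_j|\ge1$, the matrix $M_1$ is invertible and $\|M_1^{-1}\|\le2$ as soon as $\epsilon\le1/2$.

Suppose that $\hat\mu$ has $\hat n$ supports. Expanding $F_{i\alpha}(\hat y_l)$ and $G_{j\beta^*}(\hat y_l)$ in the two dual bases gives
\begin{equation}\label{eq:factor}
M_\chi=U\hat D_\chi V.
\end{equation}
Here $\hat D_\chi$ is diagonal of size $\hat n\varrho$, with each entry $\chi(\hat y_l)$ repeated $\varrho$ times, and $U,V$ do not depend on $\chi$. Thus $n\varrho=\operatorname{rank}M_1\le\hat n\varrho$.
\end{proof}

\pf{Theorem~\ref{thm:num}}
For later use, let $\bs=(s_1,\dots,s_T)\vdash N$ with $N\in\{2n-2,2n-1\}$ and $\Phi(\bs)>0$. Let $p$ be the first index with $s_1+\dots+s_p>n-1$. Put $s=s_p$, and define $r,r'$ by
\[
s_1+\dots+s_{p-1}=n-1-r,\qquad s_{p+1}+\dots+s_T=n-1-r'.
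\]
Then $0\le r<s$. Moreover $r+r'=s$ if $N=2n-2$, and $r+r'=s-1$ if $N=2n-1$. In both cases $r'\ge0$. Lemma~\ref{lem:lagrange}, applied to the two sums, gives interpolation bounds of orders $r$ and $r'$ with $K\le C^T/\prod_iw_{s_i}$.

Since $n\le kT$, the factor $n^3$ is also at most $C^T$. Given any constant $C$ depending only on $k$, we can therefore fix $c_k$ in \eqref{eq:Phi} so small that
\begin{equation}\label{eq:K}
Cn^3K\le1/\Phi(\bs).
\end{equation}
The theorem now follows from Lemma~\ref{lem:count}.\qed

\pf{Proposition~\ref{prop:num}}
In this proof constants may depend on $n$ and $k$. We bend the collinear example of \cite{LZ} onto the curve
\[
\gamma(t)=B(\delta_1t,\delta_2t^2,\dots,\delta_\kappa t^\kappa,0,\dots,0),
\]
where $B$ is chosen below. Let
\[
\mu=\sum_{j=0}^{n-1}(-1)^j\binom Nj\delta_{\gamma(j)},\qquad
\hat\mu=-\sum_{j=n}^{N}(-1)^j\binom Nj\delta_{\gamma(j)}.
\]
The minimum amplitude of $\mu$ is $1$.

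Suppose that $\delta_s>0$, and let $t_0,\dots,t_s\in\{0,\dots,n-1\}$ be distinct. We can write $\prod_{l=1}^s(t-t_l)=\phi(\gamma(t))$, where $\phi$ is affine and $|\nabla\phi|\le C'/(B\delta_s)$, with $C'$ independent of $B$. The function $\phi$ vanishes on the affine hull of $\gamma(t_1),\dots,\gamma(t_s)$, and $|\phi(\gamma(t_0))|\ge1$. Taking $B=C'$ gives $d_s\ge\delta_s$. Conversely, $\sum_{j=0}^s(-1)^j\binom sj\gamma(j)$ is the difference between $\gamma(0)$ and an affine combination of $s$ other sources. Its first $s-1$ coordinates vanish, so $d_s\le C\delta_s$. All supports lie in the unit ball when $\delta_1$ is small.

For $|\omega|\le1$ we expand
\[
e^{i\omega\cdot\gamma(t)}=\sum_{T\ge0}\frac{(iB)^T}{T!}\sum_{1\le s_1,\dots,s_T\le\kappa}\Big(\prod_{l=1}^T\omega_{s_l}\delta_{s_l}\Big)t^{s_1+\dots+s_T}.
\]
Up to sign, $\mathcal F(\mu-\hat\mu)(\omega)$ is the $N$-th finite difference of this function at $t=0$. So the terms with $\sum s_l<N$ do not contribute. In each remaining term we can lower or delete parts until their sum is $N$, and this does not decrease $\prod\delta_{s_l}$. We obtain \eqref{eq:lower} with the constant $2^N\exp(B\kappa N^\kappa)$.\qed

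\subsection{Proofs of results for support recovery}

\begin{lem}\label{lem:locate}
There is a constant $C$ such that the following holds with $\varepsilon=Cn^3K\sigma$, for every $\sigma$-admissible measure with $n$ supports.
\begin{enumerate}
\item[(a)] If $r+r'=s$ and $\varepsilon<w_1/2$, then after reordering $|\hat y_j-y_j|\le\varepsilon$ for all $j$.
\item[(b)] If $r+r'=s-1$ and $\varepsilon<d_{\min}/(2d_{\max})$, then after reordering $|\hat y_j-y_j|\le d_{\max}\varepsilon$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ be the union of the supports of $\mu$ and $\hat\mu$.

(a) We use a matrix pencil, as in \cite{HS}. Let $\xi$ be uniformly distributed in $\{|\xi|\le1/4\}$. For $u\ne0$, the variable $\xi\cdot u$ has density at most $C/|u|$ on an interval of length $|u|/2$. Hence the event $|e^{i\xi\cdot u}-1|\le t\min\{1,|u|\}$ has probability at most $Ct$. A union bound gives a function $\chi(x)=e^{i\xi\cdot x}$ with
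\begin{equation}\label{eq:chi}
|\chi(x)-\chi(x')|\ge\frac{\min\{1,|x-x'|\}}{Cn^2},\qquad x,x'\in X.
\end{equation}
Let $\epsilon$ be as in \eqref{eq:M}. If the constant in $\varepsilon$ is large, then $\epsilon\le1/2$, and the closed discs of radius $4\epsilon$ about the points $\chi(y_j)$ are disjoint.

The matrices $U,V$ in \eqref{eq:factor} are now square and invertible. So the eigenvalues of $M_\chi M_1^{-1}$ are the numbers $\chi(\hat y_l)$, each repeated $\varrho$ times. By \eqref{eq:M},
\[
\|M_\chi M_1^{-1}-D_\chi\|=\|(E_\chi-D_\chi E_1)M_1^{-1}\|\le4\epsilon .
\]
By Gershgorin's theorem each disc contains exactly $\varrho$ eigenvalues, and hence exactly one $\chi(\hat y_l)$. After reordering, \eqref{eq:chi} gives $\min\{1,|\hat y_j-y_j|\}\le4Cn^2\epsilon\le\varepsilon<1$. This proves (a).

(b) Take the affine map $A$ of Lemma~\ref{lem:A} for the set $X$. The points $Ay_i$ are bounded by $C$, and their mutual distances are at least $\delta:=d_{\min}/(Cn^2d_{\max})$. Put $\varrho=\binom{s-1}r$.

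Let $v_1,\dots,v_n\in\R^s$ be unit vectors, to be chosen. For each $i$, take an orthonormal basis $\{\alpha\}$ of $\Lambda^r(v_i^\perp)$ and the orthonormal basis $\{\beta^*\}$ of $\Lambda^{r'}(v_i^\perp)$ with $\alpha\wedge v_i\wedge\beta^*=\delta_{\alpha\beta}$. Since $v_i^\perp$ has dimension $s-1$, we have $\alpha\wedge u\wedge\beta^*=(v_i\cdot u)\delta_{\alpha\beta}$ for all $u\in\mathbb C^s$. For $z\in\mathbb C^s$ define the square matrix of size $n\varrho$
\[
M(z)=\Big(\int F_{i\alpha}(x)\wedge(z-Ax)\wedge G_{j\beta^*}(x)\,d\hat\mu(x)\Big)_{(i,\alpha),(j,\beta)},
\]
where $\alpha$ belongs to the basis chosen for $i$, and $\beta^*$ to the basis chosen for $j$. By \eqref{eq:test} and Lemma~\ref{lem:forms},
\begin{equation}\label{eq:Mz}
M(z)=\operatorname{diag}\big(a_i\,v_i\cdot(z-Ay_i)\big)+E(z),\qquad\|E(z)\|\le\epsilon(1+|z|),\qquad\epsilon:=CnK\sigma,
\end{equation}
with each diagonal entry repeated $\varrho$ times. By enlarging the constant in $\varepsilon$, we can make $\epsilon/\delta$ smaller than any prescribed constant depending on $k$.

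Exterior multiplication by a nonzero vector has rank $\varrho$ on $\Lambda^r\mathbb C^s$. Thus each support $\hat y_l$ contributes to $M(z)$ a matrix of rank at most $\varrho$, and it contributes nothing when $z=A\hat y_l$. Therefore
\begin{equation}\label{eq:corank}
\dim\ker M(A\hat y_l)\ge\varrho,\qquad1\le l\le n,
\end{equation}
for every choice of the vectors $v_i$.

We first show that each $z=A\hat y_l$ is within $C\epsilon$ of some $Ay_i$. If $z$ is not one of these points, choose $v_i$ in the direction of $z-Ay_i$. Then \eqref{eq:Mz} and \eqref{eq:corank} force $\min_i|z-Ay_i|\le\epsilon(1+|z|)$. This implies $|z|\le C$, and the claim follows. We may assume $C\epsilon\le\delta/8$.

Suppose next that the images $z_1,z_2$ of two supports of $\hat\mu$ are both within $C\epsilon$ of $Ay_j$. They are distinct by Lemma~\ref{lem:A}. Choose $v_j$ in the direction of $z_2-z_1$. For $i\ne j$, choose $v_i$ in the direction of $Ay_j-Ay_i$. Let $z(t)=z_1+tv_j$ for complex $t$ with $|t|\le\delta/2$. For $i\ne j$ we have $|v_i\cdot(z(t)-Ay_i)|\ge\delta/4$ on this whole disc. For $i=j$ the same bound holds on the boundary circle, and there is one simple zero inside. On the circle, the diagonal part of \eqref{eq:Mz} therefore stays invertible after adding $\theta E(z(t))$, for $0\le\theta\le1$. By the argument principle, $\det M(z(t))$ has exactly $\varrho$ zeros in the disc. But by \eqref{eq:corank} it vanishes to order at least $\varrho$ both at $t=0$ and at $t=|z_2-z_1|\le\delta/4$. This is a contradiction.

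Hence after reordering $|A\hat y_j-Ay_j|\le C\epsilon$ for all $j$. Lemma~\ref{lem:A} then gives $|\hat y_j-y_j|\le Cn^2d_{\max}\epsilon\le d_{\max}\varepsilon$.
\end{proof}

\pf{Theorem~\ref{thm:supp}}
Split $\bs$ as in the proof of Theorem~\ref{thm:num}. By \eqref{eq:K}, the number $\varepsilon$ in Lemma~\ref{lem:locate} is at most $\sigma/\Phi(\bs)$. Parts (a) and (b) of that lemma give (i) and (ii).\qed

\pf{Proposition~\ref{prop:supp}}
Use the construction in the proof of Proposition~\ref{prop:num} with $N=2n-1$. For integers $0\le l<j$ and $s\ge1$ we have $1\le j^s-l^s\le j^s$. So $|\gamma(1)|\le|\gamma(j)-\gamma(l)|\le j^k|\gamma(1)|$. It follows that $d_{\min}=|\gamma(1)|$, and both additional claims hold.\qed

\pf{Theorem~\ref{thm:curve}}
In this proof constants may depend on $n$ and $k$, and we write $w=w_1$. Apply Lemma~\ref{lem:pair} with the origin at $y_i$, and then \eqref{eq:poly} with $T=n$. For each $i$ we obtain a function $f_i$ and a map $g_i:\R^k\to\R^{k-1}$, both of band $1/4$, with the following properties. We have $f_i(y_l)=\delta_{il}$, the map $g_i$ vanishes at all sources, and $Dg_i(y_i)$ has orthonormal rows. Moreover, if $P_i=\|f_i\|$ and $Q_i$ is the sum of the norms of the components of $g_i$, then
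\begin{equation}\label{eq:PQ}
P_i\ge1,\qquad Q_i\ge1,\qquad P_iQ_i\le Cw^{1-n}.
\end{equation}

Fix $j$. Choose orthonormal coordinates $x=(x',x_k)$ centred at $y_j$ in which $Dg_j(0)x=x'$. The second derivatives of $g_j$ are bounded by $Q_j$. Hence $x\mapsto x'-g_j(x)$ is $\frac12$-Lipschitz on the cylinder $\{|x'|\le R,\ |x_k|\le R\}$, where $R=1/(CQ_j)$. For fixed $x_k$ this map is a contraction of the ball $\{|x'|\le R\}$ into itself. Its fixed point is a $1$-Lipschitz function of $x_k$, and we let $\Gamma_j$ be the graph of that function. The contraction estimate gives
\begin{equation}\label{eq:dist}
\operatorname{dist}(x,\Gamma_j)\le2|g_j(x)|\qquad\text{if }|x-y_j|\le R.
\end{equation}

Now let $\sigma w^{1-2n}$ be sufficiently small. By Theorem~\ref{thm:supp}(i) with $\bs=(1,\dots,1)$, we can order the supports so that $|\hat y_i-y_i|<d_{\min}/2$. Choose coefficients $q_i$, not all zero, such that $q=\sum_iq_if_i$ vanishes at the $n-1$ points $\hat y_l$ with $l\ne j$. Put $S=\sum_i|q_i|P_i$. For each $i$ there is a function $\chi_i(x)=\sin(\xi_i\cdot(x-\hat y_j))$ with $|\xi_i|\le1/4$ and $\chi_i(y_i)=\sin(\frac14\min\{1,|y_i-\hat y_j|\})$. Since $\hat\mu(qf_i\chi_i)=0$, inequality \eqref{eq:test} gives
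\begin{equation}\label{eq:qi}
|a_iq_i|\min\{1,|y_i-\hat y_j|\}\le C\sigma P_iS .
\end{equation}
For $i\ne j$ the minimum is at least $w/2$. So by \eqref{eq:PQ},
\[
\sum_{i\ne j}|q_i|P_i\le C\sigma w^{1-2n}S\le S/2.
\]
We may thus normalize $q_j=1$, and then $S\le2P_j$. Using \eqref{eq:qi} again, we get
\[
\sum_{i\ne j}|a_iq_i|\le\tfrac14,\qquad
|\hat y_j-y_j|\le C\sigma P_j^2\le\frac{C\sigma w^{2-2n}}{Q_j}\le R.
\]
Applying \eqref{eq:test} to $q$ shows that $|\hat a_jq(\hat y_j)|=|\hat\mu(q)|\ge\frac34-4\sigma P_j\ge\frac12$. Finally, $\mu(qg_j)=0$ and $\hat\mu(qg_j)=\hat a_jq(\hat y_j)g_j(\hat y_j)$. Hence
\[
|g_j(\hat y_j)|\le C\sigma P_jQ_j\le C\sigma w^{1-n},
\]
and \eqref{eq:dist} completes the proof.\qed

\pf{Proposition~\ref{prop:curve}}
By Taylor's formula, the Fourier transform changes by at most
\[
|v|\,|1-e^{id\omega_1}|^{n-1}+\frac{|v|^2}2\sum_j\binom{n-1}j^2\le|v|d^{n-1}+4^n|v|^2\le\frac\sigma8+\frac\sigma4<\sigma
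\]
for $|\omega|\le1$.\qed

\subsection{Proofs of results for crowded sources}

\pf{Theorem~\ref{thm:crowd}}
Place a source $y_j$ at the origin. We remove the other sources in groups. Suppose that $p$ sources are left, including $y_j$, with $b_{s-1}<p\le b_s$. Put $s'=\min\{s,p-b_{s-1}\}$, so that $p\ge b_{s'-1}+s'$. Apply Lemma~\ref{lem:step} with $s'$ in place of $s$ and with $R=2^{-k}h$. Alternative (b) would place all $p$ sources at distance less than $h$ from a subspace of dimension $s'-1$, which the profile excludes. So there is a factor $1-\xi\cdot x$, with $|\xi|\le C/h$, that vanishes at $s'$ of the remaining sources. We remove these $s'$ sources.

After $\tau$ steps only $y_j$ is left. Applying \eqref{eq:poly} with $T=\tau$ to the product of the factors, we see that $(C/\min\{1,h/\tau\})^\tau$ is an interpolation bound of order $0$. Since $n\le k\tau+1$, the theorem follows from Lemmas~\ref{lem:count} and~\ref{lem:locate}(a) with $r=r'=s=0$, after decreasing $c_k$ if necessary.\qed

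\pf{Proposition~\ref{prop:crowd}}
In this proof constants may depend on $n$ and $k$. Let $v=Bh\le1$, where $B$ is a large constant. Put $t_1=0$, and $t_j=jv^{1/s}$ for $b_{s-1}<j\le b_s$. Let $\gamma(t)=(t,t^2,\dots,t^k)$ and $\mu=\sum_j\delta_{\gamma(t_j)}$. Note that $t_j-t_{j-1}\ge v^{1/(s+1)}$ whenever $j>b_s$.

Suppose that $b_s+s+1$ sources lie within $h$ of an affine subspace of dimension $s<k$. The $s+2$ of them with the largest indices have parameters at mutual distance at least $v^{1/(s+1)}$. The projection of the subspace to the first $s+1$ coordinates lies in a hyperplane. So there is a polynomial $\sum_{i=0}^{s+1}c_it^i$, with $\sum_{i\ge1}c_i^2=1$, whose modulus is at most $h$ at these $s+2$ parameters. Lagrange's formula bounds its coefficients by $Ch/v=C/B$, which is impossible for large $B$. Thus $\mu$ has profile $(b,h)$.

Let $\hat\mu$ be the image under $\gamma$ of the Gauss quadrature rule with $n-1$ nodes for $\sum_j\delta_{t_j}$. By the classical remainder formula, the error of this rule on a smooth function $\phi$ is at most
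\[
C\sup_{[0,n]}|\phi^{(2n-2)}|\,\min_q\sum_jq(t_j)^2,
\]
where $q$ ranges over the real monic polynomials of degree $n-1$. Take $\phi(t)=e^{i\omega\cdot\gamma(t)}$ and $q(t)=\prod_{j\ge2}(t-t_j)$. The error is then at most $C\prod_{j\ge2}t_j^2\le Ch^{2\tau_0}$.\qed

\section{Appendix}\label{sec:app}

We prove here the interpolation lemmas used above, keeping the conventions of Section~\ref{sec:proofs}. The first one rests on the familiar diagonal dominance of a localized kernel; compare \cite{KP}.

\begin{lem}\label{lem:dense}
There is a constant $C_0=C_0(k)$ with the following property. Let $0<\delta\le R$, and let $Z\subset\{|z|\le R\}$ contain $0$ and have mutual distances at least $\delta$. Then there is a polynomial $q(z)=\sum_{\bmi}q_{\bmi}(z/R)^{\bmi}$ of degree at most $D=C_0R/\delta$ such that $q(0)=1$, $q=0$ on $Z\setminus\{0\}$, and $\sum_{\bmi}|q_{\bmi}|\le2^{k+1+D}$.
\end{lem}

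\begin{proof}
Let $\Theta$ be the set of $\theta\in[-\pi,\pi]^k$ with $2R(\cos\theta_1,\dots,\cos\theta_k)\in Z$. Its points satisfy $\pi/3\le|\theta_l|\le2\pi/3$. Any two of them differ modulo $2\pi$ by at least $\Delta=\delta/(2R\sqrt k)$ in some coordinate. Let $M=\lceil2\pi^2\sqrt k/\Delta\rceil$ and
\[
H(\theta)=\prod_{l=1}^k\Big(\frac{\sin(M\theta_l/2)}{M\sin(\theta_l/2)}\Big)^2 .
\]
This trigonometric polynomial has degree less than $M$ in each variable, and its Fourier coefficients are nonnegative with sum $1$. On $[-\pi,\pi]$, its $l$-th factor is at most $\min\{1,\pi^2/(M\theta_l)^2\}$.

Fix $\theta'\in\Theta$, and represent the differences $\theta-\theta'$, $\theta\in\Theta$, in $[-\pi,\pi]^k$. Each half-open cube of side $\Delta$ centred at a point of $\Delta\mathbb Z^k$ contains at most one of them. Hence
\[
\sum_{\theta\ne\theta'}H(\theta-\theta')\le\Big(1+\frac{2\pi^2}{(M\Delta)^2}\sum_{j\ge1}\frac1{(j-\frac12)^2}\Big)^k-1\le\Big(1+\frac1{4k}\Big)^k-1<\frac12 .
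\]
So the matrix $(H(\theta-\theta'))$ has an inverse of norm at most $2$ on $\ell^1(\Theta)$. We obtain a combination of translates of $H$ that equals $1$ at the $2^k$ points of $\Theta$ corresponding to $z=0$ and vanishes on the rest of $\Theta$. Its Fourier coefficients have absolute sum at most $2^{k+1}$.

Averaging over the sign changes of the variables preserves these values, and it replaces each exponential by a product of cosines. Finally, $\cos j\theta_l$ is a polynomial of degree $j$ in $2\cos\theta_l=z_l/R$, and by the Chebyshev recurrence its coefficients have absolute sum at most $2^j$. The total degree is at most $kM\le C_0R/\delta$.
\end{proof}

The next lemma contains the geometry. Either a hyperplane far from the origin passes through $s$ sources, or a central projection sends the sources to a separated subset of a small ball.

\begin{lem}\label{lem:step}
Suppose that $0$ is a source. Let $1\le s\le\kappa$ and $R>0$, and let $U$ be a set of at least $s$ other sources. Then there is a function $\lambda(x)=1-\xi\cdot x$ with $|\xi|\le s/R$ for which one of the following holds.
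\begin{enumerate}
\item[(a)] The function $\lambda$ vanishes at $s$ points of $U$.
\item[(b)] There is a subspace $L$ of dimension less than $s$ such that all points of $U$ are at distance less than $2^kR$ from $L$. Let $\mathcal P$ be the orthogonal projection onto $L^\perp$. The points $Z(u)=\mathcal Pu/\lambda(u)$, for $u\in U\cup\{0\}$ with $\lambda(u)\ne0$, are at least two in number, satisfy $|Z(u)|<R$, and have mutual distances at least $2^{-k}d_s$.
\end{enumerate}
\end{lem}

\begin{proof}
We construct distinct points $u_1,\dots,u_i\in U$ and a vector $\xi\in L=\operatorname{span}(u_1,\dots,u_i)$ such that
\[
|\xi|\le i/R,\qquad\lambda(u_1)=\dots=\lambda(u_i)=0,\qquad|\lambda|\le2^i\ \text{ on }U.
\]
We start with $i=0$ and $\xi=0$. If we reach $i=s$, then (a) holds.

Let $i<s$. If $\lambda$ vanishes at a further point of $U$, call it $u_{i+1}$ and keep $\xi$. Otherwise let $u_{i+1}$ maximize $|Z(u)|$ over the remaining points, and put $z=Z(u_{i+1})$. If $|z|\ge R$, replace $\xi$ by $\xi+z/|z|^2$, which lies in the span of $u_1,\dots,u_{i+1}$. Since $z\perp L$, the new function still vanishes at $u_1,\dots,u_i$. At any other point $u\in U$ it equals
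\[
\lambda(u)\Big(1-\frac{z\cdot Z(u)}{|z|^2}\Big).
\]
This is zero at $u_{i+1}$, and its modulus is at most $2|\lambda(u)|$. So the construction continues.

If $|z|<R$, we claim that (b) holds. Only the bound on the mutual distances needs proof. Let $u\ne v$ be points of $U\cup\{0\}$ other than $u_1,\dots,u_i$, and put $\theta=\lambda(u)/\lambda(v)$. For suitable numbers $c_l$,
\[
u-\theta v=\lambda(u)\big(Z(u)-Z(v)\big)+\sum_{l=1}^ic_lu_l .
\]
Taking the scalar product with $\xi\in L$ gives $1-\theta=\sum_lc_l$. So $\theta v+\sum_lc_lu_l$ is an affine combination of $i+1$ sources different from $u$. Therefore $d_s\le d_{i+1}\le2^i|Z(u)-Z(v)|$.
\end{proof}

\begin{lem}\label{lem:lagrange}
Let $r\ge0$ and $n-1-r=s_1+\dots+s_t$, where $1\le s_i\le\kappa$ and $w_{s_i}>0$. Let $T\ge\max\{t,1\}$ be an integer. Then $C^T/\prod_{i=1}^tw_{s_i}$ is an interpolation bound of order $r$.
\end{lem}

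\begin{proof}
Place the given source at the origin, and let $U$ be a set of $s_1+\dots+s_t$ other sources. We show by induction on $t$ that there is a polynomial $p$ of degree at most $t$ with $p(0)=1$, $p=0$ on $U$, and
\begin{equation}\label{eq:ind}
|p|_T\le\frac{(C_1T)^t}{t!\,\prod_iw_{s_i}},
\end{equation}
where $C_1$ depends only on $k$. Since $T^t/t!\le e^T$, the lemma then follows from \eqref{eq:poly}.

For $t=0$ take $p=1$. For $t\ge1$ let $s$ be the smallest part, so that $w_s$ is the largest of the numbers $w_{s_i}$. Put $\delta=2^{-k}w_s$ and $R=t\delta/(2C_0)$, and apply Lemma~\ref{lem:step}. Every affine function $\phi$ with $|\phi(0)|\le1$ and $|\nabla\phi|\le k/R$ satisfies
\begin{equation}\label{eq:aff}
|\phi|_T\le\frac{CT}{t\,w_s}.
\end{equation}
In case (a), remove from $U$ a set of $s$ zeros of $\lambda$, and multiply $\lambda$ by the polynomial given by the induction hypothesis. Then \eqref{eq:ind} follows from \eqref{eq:aff}.

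In case (b) we have $\delta<R$. Lemma~\ref{lem:dense} gives a polynomial $q$ of degree at most $t/2$ with $q(0)=1$ that vanishes at the nonzero points $Z(u)$. Put
\[
p(x)=\lambda(x)^t\,q\Big(\frac{\mathcal Px}{\lambda(x)}\Big)=\sum_{\bmi}q_{\bmi}\Big(\frac{\mathcal Px}R\Big)^{\bmi}\lambda(x)^{t-|\bmi|}.
\]
This polynomial is divisible by $\lambda$, so it vanishes on all of $U$. Also $p(0)=1$. Each term is a multiple of a product of $t$ affine functions satisfying \eqref{eq:aff}. Hence $|p|_T\le2^{k+1+t}(CT/(tw_s))^t$. Since $t^t\ge t!$ and $w_s^t\ge\prod_iw_{s_i}$, this gives \eqref{eq:ind} with $C_1=2^{k+2}C$.
\end{proof}

We now construct the interpolants with values in an exterior power. They are defined in coordinates adapted to the shape of the cluster.

\begin{lem}\label{lem:A}
Let $1\le s\le\kappa$ and $d_s>0$, and let $X\subset\R^k$ have at most $2n$ points. There is an affine map $A:\R^k\to\R^s$ with Lipschitz constant at most $C/d_s$ that sends $s+1$ of the sources to $0,e_1,\dots,e_s$ and satisfies
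\[
|Ay_j|\le C\quad(1\le j\le n),\qquad|Ax-Ax'|\ge\frac{|x-x'|}{Cn^2d_{\max}}\quad(x,x'\in X).
\]
\end{lem}

\begin{proof}
Choose sources $p_0,\dots,p_s$ spanning a simplex of maximal $s$-dimensional volume. Let $V$ be the span of the vectors $p_l-p_0$. Define $A_0x\in\R^s$ by writing the orthogonal projection of $x-p_0$ onto $V$ as $\sum_{l=1}^s(A_0x)_l(p_l-p_0)$. The gradient of each coordinate of $A_0$ has length equal to the reciprocal of a height of the simplex, and hence at most $1/d_s$. Since projection does not increase volume, maximality gives $|(A_0y_j)_l|\le1$. Put
\[
Ax=A_0x+\frac{\zeta\cdot(x-p_0)}{d_{\max}}\,e_1,
\]
where $\zeta$ is uniformly distributed in the unit ball of $V^\perp$. All the required properties except the last hold for every $\zeta$.

Let $x\ne x'$, and write $u=x-x'=u_1+u_2$ with $u_1\in V$ and $u_2\in V^\perp$. We have $|A_0x-A_0x'|\ge|u_1|/(\sqrt s\,d_{\max})$. If $|u_2|\le|u_1|/(2\sqrt s)$, this gives $|Ax-Ax'|\ge|u|/(Cd_{\max})$ for every $\zeta$. Otherwise $|u_2|\ge|u|/C$, and the first coordinate of $Ax-Ax'$ has density at most $Cd_{\max}/|u|$. There are fewer than $2n^2$ pairs $\{x,x'\}$, so a union bound gives a suitable $\zeta$.
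\end{proof}

For $s=0$ we let $A$ be the zero map. When only the case $r+r'=s$ of the next lemma is used, the set $X$ plays no role.

\begin{lem}\label{lem:forms}
Let $w_s>0$, and let $A$ be as above. Let $W,W'$ be interpolation bounds of orders $r,r'$, where $r+r'\in\{s,s-1\}$, and put $K=WW'/w_s$. For every $j$ and all unit elements $\alpha\in\Lambda^r\R^s$ and $\beta\in\Lambda^{r'}\R^s$, there are maps
\[
F_{j\alpha}:\R^k\to\Lambda^r\mathbb C^s,\qquad G_{j\beta}:\R^k\to\Lambda^{r'}\mathbb C^s
\]
that equal $\alpha$ and $\beta$ at $y_j$ and vanish at the other sources. For all $i,j,\alpha,\beta$ they have the following properties.
\begin{enumerate}
\item[(a)] If $r+r'=s$, then $F_{i\alpha}\wedge G_{j\beta}$ has band $3/4$ and norm at most $CK$.
\item[(b)] If $r+r'=s-1$ and $z\in\mathbb C^s$, then $x\mapsto F_{i\alpha}(x)\wedge(z-Ax)\wedge G_{j\beta}(x)$ has band $3/4$ and norm at most $CK(1+|z|)$.
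\end{enumerate}
\end{lem}

\begin{proof}
The barycentric coordinates of $Ay_j$ with respect to $0,e_1,\dots,e_s$ have sum $1$, so one of them is at least $1/(s+1)$. Let $B_j$ consist of $s$ sources mapped to the other $s$ vertices. The vectors $Ay-Ay_j$, $y\in B_j$, are bounded by $C$, and their determinant has modulus at least $1/(s+1)$. In particular $y_j\notin B_j$.

For a set $I$ of sources, listed in a fixed order, put
\[
\psi_I(x)=\bigwedge_{y\in I}(Ay-Ax),\qquad\psi_\emptyset=1.
\]
This map vanishes at the points of $I$. By the determinant bound we can write
\[
\alpha=\sum_{I\subset B_j,\ |I|=r}c_I\psi_I(y_j),\qquad
\beta=\sum_{J\subset B_j,\ |J|=r'}c'_J\psi_J(y_j),\qquad|c_I|,|c'_J|\le C.
\]
Let $f_{j,I}$ and $f'_{j,J}$ be the functions provided by the interpolation bounds $W$ and $W'$, and define
\[
F_{j\alpha}(x)=\sum_Ic_If_{j,I}(x)\psi_I(x),\qquad
G_{j\beta}(x)=\rho_1(x-y_j)\sum_Jc'_Jf'_{j,J}(x)\psi_J(x).
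\]
These maps take the required values at the sources.

The key point is that $(z_1-u)\wedge\dots\wedge(z_s-u)$ is an \emph{affine} function of $u$, because $u\wedge u=0$. In case (a), the product $\phi=\psi_I\wedge\psi_J$ is therefore an affine function of $Ax$ with coefficients bounded by $C$. Thus $|\phi(y_j)|\le C$ and $|\nabla\phi|\le C/w_s$. By \eqref{eq:poly} with $T=1$, the function $\phi(x)\rho_1(x-y_j)$ has band $1/4$ and norm at most $C/w_s$. Multiplying by $f_{i,I}f'_{j,J}$ and summing at most $4^k$ terms proves (a). In case (b) the same argument applies to $\phi=\psi_I\wedge(z-Ax)\wedge\psi_J$, whose coefficients are bounded by $C(1+|z|)$.
\end{proof}

The last lemma expresses a trade-off. If it is costly to separate a source from the others, then all sources lie on a curve with cheap equations. For a polynomial map, $|\cdot|_1$ denotes the sum of the norms of its components.

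\begin{lem}\label{lem:pair}
Let $k\ge2$ and $0<w\le1$, and let $U\subset\R^k$ consist of $m$ points with $|u|\ge w$. There are a real polynomial $f$ and a real polynomial map $g:\R^k\to\R^{k-1}$, of degree at most $m+1$ and vanishing on $U$, such that $f(0)=1$, $g(0)=0$, the rows of $Dg(0)$ are orthonormal, and
\[
|f|_1|g|_1\le C^{m+1}w^{-m}.
\]
\end{lem}

\begin{proof}
For $m=0$ take $f=1$ and $g=(x_1,\dots,x_{k-1})$. Suppose that $f,g$ have been constructed for $U$, with $P=|f|_1$ and $Q=|g|_1$, and add a point $u$. If $f(u)=0$ and $g(u)=0$, nothing needs to change. Otherwise put
\[
\theta=|g(u)|/|f(u)|\in[0,\infty],\qquad\phi(x)=u\cdot x/|u|^2,
\]
so that $\phi(0)=0$, $\phi(u)=1$ and $|\phi|_1\le C/w$.

We may replace $f$ by $(1-\phi)f$. If $g(u)\ne0$, we may instead use $f-f(u)\,g(u)\cdot g/|g(u)|^2$. The better choice has norm at most
\[
C\min\{P/w,\ P+Q/\theta\}.
\]

Similarly, we may replace $g$ by $(1-\phi)g$. If $\theta\le w/2$, we may instead use $g-\phi f\,g(u)/f(u)$. Its derivative at $0$ differs from $Dg(0)$ by at most $1/2$ in the Euclidean operator norm, so multiplying by a bounded matrix makes the rows orthonormal again. If $\theta>w/2$, we may use $f(x)Bx$, where the rows of $B$ form an orthonormal basis of $u^\perp$. This map has norm at most $CP\le2CP\theta/w$. The best choice therefore has norm at most
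\[
C\min\{Q/w,\ Q+P\theta/w\}.
\]

The product of the two minima is at most $(P/w)(2Q)$ if $\theta\le wQ/P$, and at most $(2P)(Q/w)$ if $\theta\ge Q/P$. In the remaining case it is at most $(2Q/\theta)(2P\theta/w)$. So it never exceeds $4PQ/w$. The maximal degree has grown by at most one, and the induction is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BGY} D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. arXiv:1904.09186.
\bibitem{DN} L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385.
\bibitem{DB} N. Diab and D. Batenkov. Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.
\bibitem{Do} D. L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23 (1992).
\bibitem{GN} \'E. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
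\bibitem{HS} Y. Hua and T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. \emph{IEEE Trans. Acoust. Speech Signal Process.} 38 (1990).
\bibitem{HLL} W. Huang, K. Li and P. Liu. Generalized Hankel/Toeplitz matrix for array signal processing. arXiv:2609.03325.
\bibitem{Kr} J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18 (1977).
\bibitem{KN} S. Kunis and D. Nagel. On the smallest singular value of multivariate Vandermonde matrices with clustered nodes. \emph{Linear Algebra Appl.} 604 (2020).
\bibitem{KP} S. Kunis and D. Potts. Stability results for scattered data interpolation by trigonometric polynomials. \emph{SIAM J. Sci. Comput.} 29 (2007).
\bibitem{LO} J. M. Landsberg and G. Ottaviani. Equations for secant varieties of Veronese and other varieties. \emph{Ann. Mat. Pura Appl.} 192 (2013).
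\bibitem{Li} W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313.
\bibitem{LA1} P. Liu and H. Ammari. Nearly optimal resolution estimate for the two-dimensional super-resolution and a new algorithm for direction of arrival estimation with uniform rectangular array. arXiv:2205.07115.
\bibitem{LA2} P. Liu and H. Ammari. A mathematical theory of super-resolution and two-point resolution. arXiv:2211.15208.
\bibitem{LZ1} P. Liu and H. Zhang. A theory of computational resolution limit for line spectral estimation. \emph{IEEE Trans. Inform. Theory} 67 (2021).
\bibitem{LZ} P. Liu and H. Zhang. Mathematical theory of computational resolution limit in multi-dimensions. arXiv:2103.11632.
\bibitem{OO} L. Oeding and G. Ottaviani. Eigenvectors of tensors and algorithms for Waring decomposition. \emph{J. Symbolic Comput.} 54 (2013).
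\bibitem{PP} C. Poon and G. Peyr\'e. Multi-dimensional sparse super-resolution. arXiv:1709.03157.
\bibitem{SB} N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{J. Chemometrics} 14 (2000).
\end{thebibliography}

\end{document}
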